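# Truthful Approximation Schemes for XOR Bids: A Randomly Weighted VCG Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smoothed analysis has been proposed as a general way to make NP-hard auctions, such as those for demand response, both truthful and tractable. The known reductions are truthful only in expectation, and in procurement they guarantee only an additive error. This work considers markets in which each of $n$ agents submits an XOR bid of at most $k$ priced options, with $k$ public and with arbitrary feasibility constraints. Suppose winner determination has a pseudo-polynomial algorithm that allows options to be deleted and re-priced. We prove that weighted VCG, with one random weight per agent, can then be computed exactly in expected fully polynomial time. The resulting auction is universally truthful, and it is $(1+\epsilon)$-optimal on every run when costs are nonnegative or values are nonnegative. We also prove a converse for a market that can be built on any selection problem, in which teams of agents serve sites and all agents bid on two system-wide backstop outcomes. If the problem has a smoothed polynomial-time algorithm, this market has a universally truthful approximation scheme. Otherwise no universally truthful mechanism with expected polynomial running time achieves even an expected ratio of $2^{n^{1/3}}$.**

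## I. Introduction

In a demand response auction, a power grid buys load reductions from data centers, microgrids and storage devices. A participant typically has several operating modes, each with a private quantity and a private cost. Choosing the cheapest combination of modes is a knapsack-type problem that is easy to approximate. The VCG mechanism, however, needs an exact solution to be truthful.

Zhou, Li, Wu and Chen [1] attack this conflict with smoothed analysis, building on Dughmi and Roughgarden [2]. They perturb the bids, solve the perturbed instance exactly, and realize the perturbation as a lottery over outcomes. Their auction takes one offer per agent, is truthful in expectation, and has expected additive error $\epsilon$ times the largest bid. They suggest that a smoothed polynomial-time algorithm should lead to a truthful approximation scheme in many other problems. This raises a general question: *when does smoothed tractability give a truthful approximation scheme, and can a good truthful approximation exist without it?*

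The obstacle is scale. A perturbation must be large enough relative to the bids to make the instance easy, yet it must be fixed without looking at the bids. Lotteries over outcomes meet both demands, but they give up universal truthfulness. For NP-hard covering problems they also give up every multiplicative guarantee [2], [3].

This work answers the question for bids given as explicit lists.

**First**, we show that one random weight in $[1,1+\epsilon)$ per agent is enough. Given a pseudo-polynomial solver that accepts sublists and new prices, the weighted social cost can be minimized exactly in expected polynomial time (Theorem 1). Nothing else is assumed about the feasible set. It need not be of packing or covering type, and agents may have externalities.

**Second**, we obtain a black-box reduction from such a solver to a universally truthful auction (Theorem 2). It runs in expected fully polynomial time and is $(1+\epsilon)$-optimal on every run, for nonnegative costs or nonnegative values. One instance is demand response with several offers per agent, non-convex generation cost, and reduction targets throughout a radial network.

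**Third**, we show that smoothed tractability is also necessary, in markets with two backstop outcomes on which everyone bids. To each selection problem $\Pi$ we attach such a market $\Pi^+$. Either $\Pi$ is smoothed polynomial and $\Pi^+$ has a universally truthful approximation scheme, or no efficient universally truthful mechanism for $\Pi^+$ has expected ratio $2^{n^{1/3}}$ (Theorem 3). In the second case an exponential ratio is achievable if feasibility is easy, and no finite ratio is achievable otherwise (Theorem 4).

The main difficulty is that a weight scales all prices of an agent together. Two prices that are exponentially close stay so, and the usual isolation argument fails. Our algorithm instead works at a precision relative to the range of prices still in question. When it gets stuck, it branches on one agent. Fixing that agent's option removes its weight from the subproblem, and this makes the expected size of the search tree at most two.

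We discuss earlier work in Sec. II and give the model in Sec. III. Sec. IV presents the exact algorithm, and Sec. V turns it into an auction. Sec. VI proves the converse, Sec. VII examines the remaining cases and assumptions, and Sec. VIII concludes.

## II. Related Work

Briest *et al.* [4] convert pseudo-polynomial algorithms into deterministic truthful fully polynomial-time approximation schemes (FPTAS) for single-parameter and single-minded agents. Their result already covers knapsack auctions with one offer per agent, but their monotonicity argument does not extend to several independently priced options. Dughmi and Roughgarden [2] obtain a truthful-in-expectation FPTAS for packing problems, and an additive guarantee for covering problems. Minooei and Swamy [3] study multi-parameter covering, and obtain constant or logarithmic ratios for facility location and vertex cover.

For multi-unit auctions, Dobzinski and Nisan [5] give a deterministic PTAS for $k$-minded bidders. They also show that no deterministic VCG-based FPTAS exists unless P = NP. Dobzinski and Dughmi [6] give a truthful-in-expectation FPTAS, and Vöcking [7] gives a universally truthful PTAS based on additive perturbations. The mechanisms of [2], [6], [7] accept succinct valuations with exponentially many values, and ours does not. Table I summarizes the comparison.

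| | Problems | Bids | Truthfulness | Guarantee |
|---|---|---|---|---|
| this work | any with a solver (Sec. III) | XOR lists | universal | $1+\epsilon$ on every run |
| [1] | demand response | one offer | in expectation | additive |
| [2] | packing with an FPTAS | additive | in expectation | $1+\epsilon$ in expectation |
| [2] | covering with an FPTAS | additive | in expectation | additive |
| [4] | pseudo-polynomial | single-minded | deterministic | $1+\epsilon$ |
| [6] | multi-unit | value queries | in expectation | $1+\epsilon$ in expectation |
| [7] | multi-unit | value queries | universal | PTAS |

TABLE I. Comparison with earlier approximation schemes.

On the algorithmic side, Beier and Vöcking [8] characterize polynomial smoothed complexity by pseudo-polynomial solvability, using a form of the isolation lemma [9]. Röglin and Teng [10] strengthen their bound to expected polynomial time. Both perturb the coefficients independently. Lemma 2 below is in the same spirit but needs only one random number per agent. Lotteries over weighted VCG mechanisms go back to Nisan and Ronen [11], who used them to improve a scheduling ratio.

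Our lower bounds rest on Roberts' theorem [12]. Deriving hardness from such a characterization is an established method [13], [14]. Dobzinski [15] uses it to exhibit a problem with an FPTAS but no efficient deterministic truthful approximation, and [6] obtains a factor-2 bound for universal truthfulness. Theorem 3 applies to randomized mechanisms and to the market built on any selection problem, and it matches a positive result.

## III. System Model and Preliminaries

A market has $n$ agents, a set of outcomes, and a public rational cost $g(x)$ that is computable in polynomial time. For each agent $i$, the outcomes are partitioned into *options*, some of which may be empty. The agent cares only about the option $x_i$ that contains the outcome $x$. In demand response, $x_i$ is the quantity that agent $i$ supplies.

A *bid* is a list $A_i$ of $k_i\le k$ options with rational prices $c_i(a)$, where the bound $k$ is public. Unlisted options have infinite cost, and we write $c_i(x)=c_i(x_i)$. Values are represented as negative costs. The market may restrict which bids are admissible, and each true type is an admissible bid.

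For lists $B=(B_1,\dots,B_n)$, let $X(B)$ be the set of outcomes with $x_i\in B_i$ for all $i$. Each agent has a fixed admissible *default bid*. In procurement, the default offers nothing at price zero. We assume that $X(A)$ is finite and nonempty, also after one bid is replaced by its default. On $X(A)$, the social cost and the weighted social cost are

$$F(x)=g(x)+\sum_i c_i(x),\qquad F_w(x)=g(x)+\sum_i w_ic_i(x).$$

**Definition (Truthfulness):** A deterministic mechanism chooses an outcome $x$ and payments $p_i$. It is *truthful* if reporting the true type always maximizes payment minus true cost. A randomized mechanism is *universally truthful* if, with probability one, fixing its coins gives a truthful deterministic mechanism.

For nonnegative costs, a mechanism has *expected ratio* $\rho$ if its expected social cost is at most $\rho\min F$ on every profile.

**Definition (Solver):** A *solver* receives sublists $B_i$ of admissible lists, a rational $u>0$, and integer tables $t_i:B_i\to\{0,\dots,Q\}$. It returns a minimizer of $g(x)+u\sum_i t_i(x_i)$ over $X(B)$, or reports that $X(B)$ is empty. Its running time is polynomial in the input length and $Q$. It may be randomized if it has zero error, and its time bound is then in expectation.

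When $g=0$, an FPTAS that accepts arbitrary sublists with nonnegative prices is a solver. It suffices to run it with accuracy $1/(nQ+1)$.

## IV. The Smoothed Polynomial-Time Algorithm

In this section the bids are fixed and the weights are random. Sec. IV-A gives an algorithm that minimizes $F_w$ exactly for all weights in $[0,2]$. Sec. IV-B bounds its expected running time.

### A. An Exact Algorithm

A *partial assignment* $\pi$ is a sequence of pairs $(i,a)$ with distinct agents $i$ and with $a\in A_i$. Let $X_\pi$ be the set of outcomes in $X(A)$ that agree with $\pi$. Algorithm 1 has a rational parameter $h\in(0,1]$ and is started with $\pi$ empty.

**Algorithm 1** Solve($\pi$)

1. Set $B_j=\{a\}$ for $(j,a)\in\pi$, and $B_j=A_j$ for all other agents. If $X(B)$ is empty, return "none".
2. Choose an agent $i$ and options $a,b\in B_i$ that maximize $R=c_i(b)-c_i(a)$.
3. If $R=0$, return a minimizer of $g$ over $X(B)$.
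4. Set $\delta=hR/8$ and $u=\delta/n$. For all $j$ and $e\in B_j$, set $t_j(e)=\lfloor w_j(c_j(e)-\min_{B_j}c_j)/u\rfloor$.
5. Let $\hat F=g+u\sum_j t_j$. Use the solver to find the minimum $\hat V$ of $\hat F$ over $X(B)$. For $e\in\{a,b\}$, also find its minimum $\hat V_e$ subject to $x_i=e$, which is infinite if there is no such outcome.
6. If $\hat V_e\ge\hat V+\delta$ for some $e\in\{a,b\}$, delete $e$ from $B_i$ and go to line 2.
7. Otherwise *branch on $i$*: run Solve($\pi,(i,e)$) for every $e\in A_i$, and return the result with the least $F_w$.

Lines 1 and 3 call the solver with zero tables. In line 4 every table entry is at most $2R/u=16n/h$, however small $R$ has become.

**Lemma 1:** Solve($\pi$) returns a minimizer of $F_w$ over $X_\pi$ whenever $X_\pi$ is nonempty. Excluding recursive calls, it uses the solver at most $3N$ times, where $N=\sum_i k_i$.

*Proof:* In any iteration, let $F_0=\sum_j w_j\min_{B_j}c_j$. Rounding loses less than $u$ per agent, so

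$$\hat F(x)\le F_w(x)-F_0<\hat F(x)+\delta\qquad\text{for all }x\in X(B).\tag{1}$$

Suppose line 6 deletes $e$, and let $x$ attain $\hat V$. Every $y\in X(B)$ with $y_i=e$ satisfies

$$F_w(y)-F_0\ge\hat V_e\ge\hat V+\delta>F_w(x)-F_0 .$$

Hence $X(B)$ always contains all minimizers of $F_w$ over $X_\pi$.

In line 3 each $c_j$ is constant on $X(B)$, so the returned outcome is optimal. In line 7 we have $R>0$, so $i$ is not yet fixed by $\pi$. The recursive calls partition $X_\pi$, and correctness follows by induction on the number of unfixed agents.

Line 5 is reached only while $\sum_j|B_j|>n$, and each visit is followed by a deletion or by branching. The number of solver calls is therefore at most $2+3(N-n)\le3N$. □

### B. The Expected Running Time

For nonempty $X_\pi$ and an agent $i$ not fixed by $\pi$, define

$$\psi_{\pi,i}(s)=\min_{x\in X_\pi}\Big[g(x)+s\,c_i(x)+\sum_{j\ne i,\ j\text{ not fixed by }\pi}w_jc_j(x)\Big],\qquad s\in\mathbb R .$$

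This is a minimum of affine functions with at most $k_i$ different slopes, so it has at most $k_i-1$ breakpoints. It depends neither on $w_i$ nor on the weights of the agents fixed by $\pi$.

**Lemma 2:** If Solve($\pi$) branches on $i$, then $\psi_{\pi,i}$ has a breakpoint in $(w_i-h/2,\ w_i+h/2)$.

*Proof:* Let $V=\min_{X_\pi}F_w$, and let $x^e$ attain $\hat V_e$ for $e\in\{a,b\}$. Since $X(B)$ contains a minimizer of $F_w$, inequality (1) gives $\hat V\le V-F_0$. Line 6 made no deletion, so

$$F_w(x^e)-F_0<\hat V_e+\delta<\hat V+2\delta\le V-F_0+hR/4 .$$

On $X_\pi$, the expression minimized in $\psi=\psi_{\pi,i}$ at $s=w_i$ differs from $F_w$ by a constant. Using $x^a$ and $x^b$ as candidates gives

$$\psi(w_i+h/2)<\psi(w_i)+hR/4+(h/2)\,c_i(a),$$
$$\psi(w_i-h/2)<\psi(w_i)+hR/4-(h/2)\,c_i(b).$$

Since $c_i(b)-c_i(a)=R$, the right-hand sides sum to $2\psi(w_i)$. Thus $\psi$ is not affine on $[w_i-h/2,\ w_i+h/2]$. □

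A small probability of branching is not enough by itself, because one near-tie can involve every agent. The next lemma shows that the probabilities multiply along each path of the recursion.

**Lemma 3:** Suppose a call with partial assignment $\pi$ branches on $i$ only if an event $E(\pi,i)$ occurs, where:

- $E(\pi,i)$ is determined by the weights of the agents not fixed by $\pi$;
- conditional on all weights other than $w_i$, it has probability at most $\gamma_i$.

If $\sum_i k_i\gamma_i\le1/2$, then the expected total number of calls is at most 2.

*Proof:* Fix $\pi=((i_1,a_1),\dots,(i_r,a_r))$, and let $\pi_s$ be its prefix of length $s$. The call for $\pi$ is made at most once, and only if all events $E_s=E(\pi_{s-1},i_s)$ occur.

The events $E_2,\dots,E_r$ are determined by weights other than $w_{i_1}$. Conditioning on those weights gives

$$\Pr[E_1\cap\dots\cap E_r]\le\gamma_{i_1}\Pr[E_2\cap\dots\cap E_r].$$

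Repeating the argument with $i_2,\dots,i_r$ bounds the probability by $\prod_s\gamma_{i_s}$. Summing over all $\pi$ of length $r$ gives at most $(\sum_i k_i\gamma_i)^r\le2^{-r}$, and these bounds sum to 2. □

**Theorem 1:** Let $K\ge2\sum_i k_i(k_i-1)$ be positive. Let $w_1,\dots,w_n\in[0,2]$ be independent rationals, each of which lies in any fixed open interval of length $h$ with probability at most $1/K$. Then Algorithm 1 always returns an exact minimizer of $F_w$. It makes at most $6N$ solver calls in expectation, each with $Q\le16n/h$.

*Proof:* Let $E(\pi,i)$ be the event in the conclusion of Lemma 2, taken to be empty if $X_\pi$ is empty. It satisfies the hypotheses of Lemma 3 with $\gamma_i=(k_i-1)/K$. The theorem then follows from Lemma 1. □

All numbers in the algorithm have length polynomial in the lengths of the bids, the weights and $h$. When these lengths are polynomially bounded, the expected running time is polynomial in the input length and $1/h$.

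## V. A Universally Truthful FPTAS Auction

### A. The Auction

We now let the auctioneer draw the weights, from a distribution that depends only on $n$, $k$ and a rational $\epsilon\in(0,1]$.

**Algorithm 2** The Randomly Weighted VCG Auction

1. Let $K$ be the least power of two with $K\ge2nk^2$, and let $h=\epsilon/K$.
2. Draw each $w_i$ independently and uniformly from $\{1,\,1+h,\,\dots,\,1+(K-1)h\}$.
3. Use Algorithm 1 to find an outcome $x$ that minimizes $F_w$.
4. For each $i$, use Algorithm 1 to find the minimum $V_{-i}$ of $F_w$ when the bid of $i$ is replaced by its default.
5. Implement $x$, and pay agent $i$ the amount $p_i=c_i(x)+(V_{-i}-F_w(x))/w_i$.

**Theorem 2:** In every market with a solver, Algorithm 2 has the following properties.

1. It is universally truthful. Its expected running time, including payments, is polynomial in the input length, $k$ and $1/\epsilon$.
2. On every run, and for every $x^*\in X(A)$,
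$$F(x)\le F(x^*)+\epsilon\sum_i\big(c_i(x^*)-c_i(x)\big)^+ .\tag{2}$$
If $g$ and all prices are nonnegative, the social cost is at most $1+\epsilon$ times the optimum. If they are all nonpositive, the welfare $-F(x)$ is at least $1/(1+\epsilon)$ times the optimum.
3. If the bid of $i$ is pointwise at most its default bid, then $p_i\ge c_i(x)$ on every run.

*Proof:* An open interval of length $h$ contains at most one possible value of $w_i$. Theorem 1 therefore applies to each of the $n+1$ optimizations. They make $O(n^2k)$ solver calls in expectation, with $Q=O(n^2k^2/\epsilon)$.

Fix the coins. If agent $i$ has true cost $\bar c_i$ and the outcome is $x$, its utility is

$$\frac1{w_i}\Big(V_{-i}-g(x)-w_i\bar c_i(x)-\sum_{j\ne i}w_jc_j(x)\Big).$$

Neither $w_i$ nor $V_{-i}$ depends on its report. A truthful report makes the mechanism choose an outcome that maximizes this expression, however ties are broken. This proves part 1.

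The inequality $F_w(x)\le F_w(x^*)$ can be written as

$$F(x)\le F(x^*)+\sum_i(w_i-1)\big(c_i(x^*)-c_i(x)\big),$$

which implies (2). The $i$-th term of the sum in (2) is at most $c_i(x^*)$ for nonnegative prices, and at most $-c_i(x)$ for nonpositive prices. This proves part 2.

For part 3, raising a bid cannot lower the weighted optimum, so $V_{-i}\ge F_w(x)$. □

### B. Demand Response in a Radial Network

Let the agents be attached to the nodes of a public rooted tree. An outcome assigns a rational reduction $q_i\ge0$ to each agent. The total reduction in the subtree of each node $v$ must be at least a target $D_v$. The grid bears a cost $\Gamma(\sum_i q_i)$, where $\Gamma$ is any non-increasing function that can be evaluated exactly in polynomial time.

Each agent lists at most $k$ pairs of a quantity and a nonnegative price, including $(0,0)$. Both entries are private, and the default bid is $(0,0)$ alone.

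The basic model of [1] has target $D$, generator capacity $z_{max}$ and unit generation cost $c$. It is the case of a single node with $k=2$, $D_v=D-z_{max}$ and $\Gamma(q)=c\,(D-q)^+$. Non-linear generation cost and elastic demand change only $D_v$ and $\Gamma$.

**Corollary 1:** Suppose the targets can be met without any one agent. Then this market has a universally truthful, ex post individually rational auction with expected fully polynomial running time. On every run, its excess social cost is at most $\epsilon$ times the agents' total cost in an optimal outcome. In particular, it is $(1+\epsilon)$-optimal when $\Gamma\ge0$.

*Proof:* It suffices to give a solver. For each node $v$ and each $s\in\{0,\dots,nQ\}$, compute the largest total reduction in the subtree of $v$, among choices that have table sum $s$ and meet all targets in that subtree. These arrays are built from the leaves by $(\max,+)$ convolution, discarding entries below $D_v$. A larger reduction never violates a target and never raises $\Gamma$. Minimizing $us+\Gamma(\cdot)$ over the array at the root therefore gives the optimum. □

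Free disposal can be added. First lower each listed price to the least price of a listed quantity that is at least as large. Rounding quantities up to listed ones then preserves feasibility and does not raise $F_w$. The computed outcome thus minimizes $F_w$ over all outcomes, and the proof of Theorem 2 is unchanged.

## VI. Smoothed Tractability Is Necessary

This section proves the converse. Sec. VI-A defines the market $\Pi^+$. Sec. VI-B shows that any truthful mechanism for it with a finite ratio compares weighted costs. Sec. VI-C uses these comparisons to solve $\Pi$, although the weights are unknown and may be exponentially far apart.

### A. The Market of a Selection Problem

An instance $I$ of a *selection problem* $\Pi$ specifies $m$ sites, an explicit finite set $Z_j$ of levels for each site, and, implicitly, a nonempty set $S\subseteq\prod_jZ_j$. The task is as follows. Given subsets $Z'_j\subseteq Z_j$ and tables $d_j:Z'_j\to\{0,\dots,Q\}$, minimize $\sum_j d_j(z_j)$ over $S\cap\prod_jZ'_j$, or report that this set is empty. Knapsack and vertex cover are examples with two levels per site.

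We call $\Pi$ *pseudo-polynomial* if the task can be solved with zero error in expected time polynomial in $|I|$ and $Q$.

**Definition (Smoothed polynomial):** $\Pi$ is *smoothed polynomial* if there are a polynomial $P$ and a zero-error exact algorithm for rational tables with the following property. Take any tables with entries in $[0,1]$ and any given rational $\sigma\in(0,1]$. Raise each entry by an independent uniform element of $\{\sigma y/P(|I|):y=0,\dots,P(|I|)-1\}$. Then the expected running time is polynomial in the input length and $1/\sigma$.

**Definition (The market $\Pi^+$):** The public data are an instance $I$, a team size $L\ge1$, and a number of agents $n\ge mL$. The public cost is zero. An outcome is one of the following:

- a *dispatch*, which consists of some $z\in S$ and disjoint teams of $L$ agents, one for each site;
- one of two *backstops*, $\bot_1$ and $\bot_2$.

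The options of an agent are $\bot_1$, $\bot_2$, being idle in a dispatch, and serving site $j$ at level $\zeta$. An admissible bid has nonnegative prices and lists both backstops. It may also list being idle, and any levels of one site of the agent's choice. Thus $k=3+\max_j|Z_j|$. The default bid lists only the backstops, at price zero.

In a power grid, the backstops could be a voltage reduction and a rolling outage. Each replaces the dispatch and imposes a private cost on everyone.

**Lemma 4:** A solver call for $\Pi^+$ with table bound $Q$ reduces in polynomial time to one task of $\Pi$ with table bound $nQ$.

*Proof:* The backstops are checked directly. An agent that lists no level must be idle in a dispatch, and no dispatch exists if it does not list being idle. Attach every other agent to the site whose levels it lists.

For site $j$ and level $\zeta$, a valid team consists of $L$ attached agents that list $(j,\zeta)$. It must include all attached agents that do not list being idle. The cheapest valid team is found by sorting the other candidates by $t_i(j,\zeta)-t_i(\text{idle})$. Let $d_j(\zeta)$ be the resulting total over the attached agents, and exclude $\zeta$ if there is no valid team. The best dispatch is then given by the task with tables $d_j$. □

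### B. Truthful Mechanisms Compare Weighted Costs

Fix the public data. Call a deterministic truthful mechanism $f$ *sound* if its outcome always has finite cost, and has zero cost whenever some outcome does.

Adding two incentive constraints gives *weak monotonicity*: if $f(c)=x$ and $f(c'_i,c_{-i})=y$, then

$$c_i(x)+c'_i(y)\le c_i(y)+c'_i(x).\tag{3}$$

We use Roberts' theorem [12] in the following form, which incorporates the sufficiency of weak monotonicity on convex domains [16].

**Roberts' Theorem:** Let $Y$ be finite with $|Y|\ge3$, and let $\hat\phi:(\mathbb R^Y)^n\to Y$ be onto and weakly monotone. Then there are a nonzero vector $w\ge0$ and constants $\kappa_a$ such that $\hat\phi(v)$ minimizes $\sum_iw_iv_i(a)+\kappa_a$ over $a\in Y$, for every $v$.

Given a profile and weights, let $V_{\rm d}$ be the least $F_w$ of a dispatch in $X(A)$, or infinity if there is none. Let $V_{\rm b}$ be the least $F_w$ of a backstop.

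**Lemma 5:** For every sound mechanism $f$ there are weights $w\ge0$ with $\sum_iw_i=1$ such that, on every profile, $f$ returns a dispatch if $V_{\rm d}<V_{\rm b}$ and a backstop if $V_{\rm d}>V_{\rm b}$.

*Proof:* For a dispatch $x$, an *$x$-profile* is one in which every agent lists exactly $\bot_1$, $\bot_2$ and $x_i$. On such profiles, $f$ is a rule $\phi$ from nonnegative rational prices to $Y=\{\bot_1,\bot_2,x\}$.

*Claim 1: There are normalized weights $w^x$ such that $\phi(t)$ always minimizes $\sum_iw^x_it_i(a)$.*

Suppose $\phi(t)=a$, and $t'_i(a)-t'_i(b)<t_i(a)-t_i(b)$ for all $i$ and all $b\ne a$. Changing one bid at a time and applying (3) shows that $\phi(t')=a$.

To pass to real prices, for $v_i\in\mathbb R^Y$ define

$$r_T(v_i)(a)=\big\lceil T\,(v_i(a)-\min v_i)\big\rceil/T .$$

Let $\hat\phi(v)$ be the limit of $\phi(r_T(v_1),\dots,r_T(v_n))$ along a fixed non-principal ultrafilter on the positive integers $T$. Price differences converge, so $\hat\phi$ is weakly monotone. By the previous paragraph, if $\phi(t)=a$, then $\hat\phi$ returns $a$ when all prices of $a$ in $t$ are lowered by any $\eta>0$.

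By soundness, $\phi$ returns $a$ when every agent prices $a$ at 0 and the other two outcomes at $\lambda>0$. Hence $\hat\phi$ is onto, and Roberts' theorem applies. Letting $\eta\to0$ shows that $\phi(t)$ minimizes the same affine function. Letting $\lambda\to0$ gives $\kappa_a\le\kappa_b$ for all $a,b$, so the constants are equal. This proves Claim 1.

*Claim 2: The vector $w^x$ does not depend on $x$.*

Let $c$ be a profile that lists only the backstops, and suppose $\bot_1$ is strictly cheaper than $\bot_2$ under $w^x$. Form an $x$-profile from $c$ by adding a small $\eta>0$ to each price of $\bot_1$ and pricing $x$ very high. By Claim 1 its outcome is $\bot_1$.

Replace its bids by those of $c$, one at a time. Each new outcome has finite cost, so it is a backstop. A switch to $\bot_2$ would give $\eta\le0$ in (3). Hence $f(c)=\bot_1$. The same argument applies with the backstops exchanged.

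If $w^x\ne w^y$, choose $i$ and a rational $\theta$ with $w^x_i<\theta<w^y_i$. Let agent $i$ price $\bot_1$ at 1, let the others price it at 0, and let everyone price $\bot_2$ at $\theta$. Then $f$ must return both backstops, a contradiction. This proves Claim 2, and we write $w$ for the common vector.

Now let $c$ be any profile, and suppose a dispatch $x\in X(A)$ has $F_w(x)<V_{\rm b}$. Take the $x$-profile with the backstop prices of $c$ and with prices $c_i(x)+\eta$ on $x$. For small $\eta>0$ its outcome is $x$. Replace the bids by those of $c$, one at a time. If the outcome is a dispatch just before agent $i$ is replaced, then it gives $i$ the option $x_i$. A switch to a backstop would give $\eta\le0$ in (3). Hence $f(c)$ is a dispatch.

Conversely, suppose $f(c)$ is a dispatch, and fix a rational $\eta>0$. Process the agents in order. If the current outcome is the dispatch $y$, let agent $i$ delete all options except $y_i$ and the backstops, and raise both backstop prices by $\eta$. By (3), the new outcome is again a dispatch. The last outcome $x$ has finite cost, so the last profile is an $x$-profile, with prices $c_i(x)$ on $x$. Claim 1 gives $V_{\rm d}\le F_w(x)\le V_{\rm b}+\eta$. Since $\eta$ is arbitrary, $V_{\rm d}\le V_{\rm b}$. □

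**Lemma 6:** Consider a universally truthful mechanism with finite expected ratio $\rho$. With probability one, fixing its coins gives a sound mechanism. Its weights satisfy $\Pr[w_i<1/H]\le\rho n/H$ for every $i$ and every rational $H>0$. In particular, all weights are positive with probability one.

*Proof:* On each profile the soundness conditions hold with probability one, and there are countably many profiles.

Take an $x$-profile in which agent $i$ prices $x$ at $H$, the others price it at 0, and all backstop prices are 1. The optimum is at most $n$. If $w_i<1/H$, the outcome is $x$ and its cost is $H$. Hence $H\Pr[w_i<1/H]\le\rho n$. □

### C. The Dichotomy

A reduction cannot simply read the weights from the coins and cancel them. The bids would then depend on the coins, and the bound on expected running time would no longer apply. Instead we assign agents to sites at random, so that the teams have nearly equal total weight.

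**Lemma 7:** Let $\nu\ge32m$ be a multiple of $4m$. Put $n=\nu^6$, $L=n/(4m)$, $\ell=\nu^4/8$ and $H=2^{2\nu^2}$, and suppose all weights lie in $[1/H,1]$. Then one of the $2\nu^2$ numbers

$$q\in\{n/2+\ell,\ n/2+3\ell,\ \dots,\ n-\ell\}$$

and some $\bar W\in[1/H,n]$ have the following property. Let each agent independently join at most one of the groups $G_1,\dots,G_m$, joining each with probability $L/q$. With probability at least $1/2$, every $G_j$ has at least $L$ members, and the sum $W_j$ of its $L$ smallest weights satisfies

$$|W_j-\bar W|\le(64m/\nu)\,\bar W.$$

*Proof:* Sort the weights as $w_{(1)}\le\dots\le w_{(n)}$. The $2\nu^2$ intervals $[q-\ell,q+\ell]$ tile $[n/2,n]$, and $w_{(n)}/w_{(n/2)}\le H$. So some $q$ has $w_{(q+\ell)}\le2w_{(q-\ell)}$. Put $\xi=L/q$. Then $m\xi\le1/2$ and

$$\xi\ell\ge\nu^4/(32m)\ge\nu^3 .$$

Let $C(s)$ count the agents of weight at most $s$, and let $C_j(s)$ count those among them in $G_j$. Apply Kolmogorov's maximal inequality to the membership indicators in sorted order, and take a union bound over the groups. Except with probability $mn\xi/\nu^6\le1/2$,

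$$|C_j(s)-\xi C(s)|\le\nu^3\qquad\text{for all }j\text{ and }s.$$

Assume that this holds. For $s\ge w_{(q+\ell)}$ we have $\xi C(s)\ge L+\nu^3$, and hence $C_j(s)\ge L$. So every group has at least $L$ members, and

$$W_j=\int_0^\infty(L-C_j(s))^+\,ds .$$

Define $\bar W=\int_0^\infty(L-\xi C(s))^+ds$, which does not depend on the groups. Both integrands vanish for $s\ge w_{(q+\ell)}$, so

$$|W_j-\bar W|\le\nu^3w_{(q+\ell)}\le2\nu^3w_{(q-\ell)} .$$

For $s<w_{(q-\ell)}$, the integrand of $\bar W$ is at least $\xi\ell$. Thus $\bar W\ge\nu^4w_{(q-\ell)}/(32m)$. This gives the stated error bound and also $\bar W\ge1/H$. Finally, $\bar W\le L\le n$. □

**Theorem 3:** For every selection problem $\Pi$, the following are equivalent.

(a) $\Pi$ is pseudo-polynomial.

(b) $\Pi$ is smoothed polynomial.

(c) $\Pi^+$ has a universally truthful mechanism that is $(1+\epsilon)$-optimal on every run, with expected running time polynomial in the input length and $1/\epsilon$.

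(d) $\Pi^+$ has a universally truthful mechanism with expected polynomial running time and expected ratio at most $2^{n^{1/3}}$.

*Proof:* The equivalence of (a) and (b) is essentially that of [8], [10]. We derive it here for our discrete noise model.

*(a) ⇒ (b).* Treat each pair $(j,\zeta)$ with $\zeta\in Z'_j$ as an agent. Its options are $z_j=\zeta$ at price 1 and $z_j\ne\zeta$ at price 0, and its weight is the perturbed table entry. Sublists for these agents only exclude levels, and their tables add up to tables on the sites. So (a) provides a solver. Apply Theorem 1 with $K=P(|I|)=4|I|$ and $h=\sigma/K$.

*(b) ⇒ (a).* We may assume $Q\ge1$. Divide the tables by $Q$ and perturb them with $\sigma=1/(mQ)$. Every objective value rises by less than $1/Q$, so a perturbed optimum is an optimum.

*(a) ⇒ (c) ⇒ (d).* The first implication follows from Lemma 4 and Theorem 2. For the second, take $\epsilon=1$.

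*(d) ⇒ (a).* It suffices to decide whether the optimum OPT of a task is at most a given integer $\tau\in[0,mQ]$, where OPT is infinite for an infeasible task. Binary search, followed by fixing the sites one at a time, then finds a solution. Put

$$\theta=\frac1{4(mQ+1)},\qquad \nu=\frac{256m}{\theta},$$

and take $n,L,H$ as in Lemma 7.

Given groups $G_j$, tables $d'$ and a number $\beta$, define the profile $c[d',\beta]$ as follows.

- Every agent lists being idle at price 0.
- Each member of $G_j$ lists $(j,\zeta)$ at price $d'_j(\zeta)$, for each $\zeta$ in the domain of $d'_j$.
- Agent 1 prices both backstops at $\beta$, and all other agents price them at 0.

For this profile, $V_{\rm b}=\beta w_1$. If all groups have at least $L$ members, then $V_{\rm d}=\min_z\sum_jW_jd'_j(z_j)$. Otherwise $V_{\rm d}=\infty$. Let $\mathbf 1_j$ denote the tables that equal 1 on all of $Z_j$ and 0 on all levels of the other sites.

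One *round* of the reduction has three steps.

1. Choose $q$ uniformly among the candidates in Lemma 7, and form the random groups. Independently, choose $\mu$ uniformly among the numbers $H^{-1}(1+\theta/4)^y$, $y=0,1,\dots$, up to the first one that is at least $nH$. There are polynomially many such numbers, each of polynomial length.
2. Draw one coin sequence for the mechanism, generating its bits as needed, and use it for all runs in this round. For every $j$, test that $c[\mathbf 1_j,(1+\theta)\mu]$ yields a dispatch and that $c[\mathbf 1_j,(1-\theta)\mu]$ yields a backstop. If a test fails, start a new round.
3. Run the mechanism on $c[d,(\tau+1/2)\mu]$. Answer that $\mathrm{OPT}\le\tau$ if and only if the outcome is a dispatch.

*Correctness.* Let $M=\mu w_1$, which is positive with probability one. If all tests pass, Lemma 5 shows that all groups have at least $L$ members, and that $(1-\theta)M\le W_j\le(1+\theta)M$ for all $j$. In step 3 we have $V_{\rm b}=(\tau+1/2)M$. If $\mathrm{OPT}\le\tau$, then

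$$V_{\rm d}\le(1+\theta)\tau M<V_{\rm b}.$$

Otherwise,

$$V_{\rm d}\ge(1-\theta)(\tau+1)M>V_{\rm b}.$$

By Lemma 5, the answer is correct in both cases.

*Success probability.* Here $\rho\le2^{\nu^2}$, so $H\ge2\rho n^2$. By Lemma 6, all weights lie in $[1/H,1]$ with probability at least $1/2$. Given such weights, Lemma 7 shows that, with probability at least $1/(4\nu^2)$, every $W_j$ is within a factor $1\pm\theta/4$ of $\bar W$.

Since $\bar W/w_1\in[1/H,nH]$, some candidate $\mu$ satisfies $\bar W\le M\le(1+\theta/4)\bar W$. For that $\mu$, every $W_j$ lies strictly between $(1-\theta)M$ and $(1+\theta)M$, so all tests pass. A round therefore succeeds with probability at least $1/\mathrm{poly}(m,Q)$.

*Running time.* The $2m+1$ profiles of a round have polynomial length and are chosen independently of the mechanism's coins. Each run thus takes expected polynomial time. The rounds are independent, so Wald's identity bounds the expected total time by a polynomial in $|I|$ and $Q$. □

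For example, let $\Pi$ be vertex cover, which has a simple 2-approximation. Unless NP = ZPP, no universally truthful mechanism for $\Pi^+$ with expected polynomial running time has expected ratio $2^{n^{1/3}}$.

## VII. Extensions and Discussions

### A. When Only Feasibility Is Easy

Exponential ratios are not ruled out by Theorem 3, and they are in fact attainable. The *feasibility task* of $\Pi$ is the case $Q=0$.

**Theorem 4:** Suppose the feasibility task of $\Pi$ can be solved with zero error in expected polynomial time. Then $\Pi^+$ has a universally truthful mechanism with expected polynomial running time and ratio $2^{O(n^2k^5\log(n+1))}$ on every run. Otherwise no mechanism with expected polynomial running time has a finite expected ratio.

*Proof:* For the first statement, let $K=2n^2k^5$. Draw $w_i=(n+1)^{y_i}$, with the $y_i$ independent and uniform in $\{0,\dots,K-1\}$. Weighted VCG is truthful as in Theorem 2, and its ratio is at most $(n+1)^K$. It remains to minimize $F_w$ using only feasibility calls, which Lemma 4 provides.

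Modify Algorithm 1 as follows. Choose $i,a,b$ to maximize $R=w_i(c_i(b)-c_i(a))$, and return any outcome in $X(B)$ if $R=0$. Let $R'$ be the corresponding maximum over the other agents, or 0 if there are none.

- If $R\le nR'$, branch on $i$.
- Otherwise, delete $a$ if no outcome in $X(B)$ has $x_i=a$, and delete $b$ if one does.

Deleting $b$ is safe, since an outcome with $x_i=a$ beats every outcome with $x_i=b$ by at least $R-(n-1)R'>0$.

Branching on $i$ requires another unfixed agent $j$, and positive price differences $\Delta$ of $i$ and $\Delta'$ of $j$, such that

$$w_j\Delta'\le w_i\Delta\le n\,w_j\Delta' .$$

There are at most $nk^4$ triples $(j,\Delta,\Delta')$, and each allows at most one value of $y_i$. Lemma 3 therefore applies with $\gamma_i=nk^4/K$.

For the second statement, take $n=m$ and $L=1$. Let agent $j$ price the levels in $Z'_j$ at 0 and the backstops at 1. With probability one, a mechanism with finite expected ratio returns a feasible dispatch if one exists, and a backstop otherwise. □

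### B. The Role of Randomness

**Theorem 5:** $\Pi^+$ has a deterministic polynomial-time truthful mechanism with ratio $\rho\le2^{\mathrm{poly}(|I|,n)}$ if and only if $\Pi$ can be solved deterministically in time polynomial in $|I|$ and $\log Q$.

*Proof:* If $\Pi$ can be solved in this time, the reduction in Lemma 4 computes plain VCG after denominators are cleared.

Conversely, take $n=m$, $L=1$ and $G_j=\{j\}$, with $\theta$ as in Theorem 3. Lemma 6 gives $w_j\ge1/(\rho n)$ for all $j$. The profile $c[\mathbf 1_j,\beta]$ compares $w_j$ with $\beta w_1$. Binary search with $O(\log(\rho n/\theta))$ runs thus finds $\mu_j$ such that

$$(1-\theta)\mu_jw_1\le w_j\le(1+\theta)\mu_jw_1 .$$

The profile with tables $d_j/\mu_j$ and $\beta=\tau+1/2$ now decides whether $\mathrm{OPT}\le\tau$, by the same calculation as in Theorem 3. □

When $\Pi$ is minimum knapsack, $\Pi^+$ has a universally truthful approximation scheme but no such deterministic mechanism, unless P = NP. It also follows that expected time in Theorem 2 cannot be replaced by worst-case time unless P = NP, since one could then fix the coins.

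### C. The Role of the Assumptions

Explicit lists cannot be replaced by succinct additive bids in Theorem 2. The next statement extends to all truthful-in-expectation mechanisms an observation made in [2] for maximal-in-distributional-range mechanisms.

**Theorem 6:** Let a single seller own all $m$ items of a minimum knapsack instance, with additive nonnegative costs. Unless NP = ZPP, no mechanism with expected polynomial running time is truthful in expectation and has a finite expected ratio.

*Proof:* Let $T$ be an optimal cover for the costs $c$. Let $c'$ equal 0 on $T$ and $\lambda>0$ elsewhere. On the bid $c'$, the mechanism buys a subset of $T$ with probability one.

Write $\bar p$ for the expected payment, and $J$ for the expected cost of the outcome on the bid $c$. The two incentive constraints give

$$\bar p(c')\ge\bar p(c)-\lambda m,\qquad \bar p(c)-J\ge\bar p(c')-c(T).$$

Hence $J\le c(T)+\lambda m$ for every rational $\lambda>0$. The mechanism therefore solves minimum knapsack exactly with probability one. □

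Likewise, the lower bound of Theorem 3 is a statement about $\Pi^+$, and not about every market built on $\Pi$. For instance, single-parameter vertex cover without backstops has a truthful 2-approximation (see [3]). Theorem 2 does not require backstops.

## VIII. Conclusions

For explicit XOR bids, a pseudo-polynomial solver yields a universally truthful approximation scheme with expected fully polynomial running time, whatever the feasibility constraints. The mechanism is VCG with slightly randomized weights. In the markets $\Pi^+$, smoothed tractability is exactly what separates ratio $1+\epsilon$ from exponential ratios for universally truthful mechanisms.

Our results are theoretical, and the polynomial bounds have not been optimized. Two questions remain open. One is whether truthfulness in expectation permits a general reduction with worst-case polynomial time. The other is whether it can escape the dichotomy of Theorem 3.
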